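\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Tight Bounds for Randomized Unequal Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\rep}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1}}
\begin{document}
\maketitle

\section{Introduction}
Suppose Alice is owed $a$ parts of a cake and Bob is owed $b$ parts, where $0<a\le b$ are real numbers, and suppose they are willing to use randomness. Put $x=a/(a+b)$. Let $N$ be the denominator of $x$, so that $N=a+b$ for coprime integers, and let $N=\infty$ if $x$ is irrational. Write $f_\delta(a,b)$ for the number of cuts needed to give both people their due with probability at least $1-\delta$. (The valuations are arbitrary but fixed in advance, answers are exact, and evaluating an existing piece is free.) We prove three things.
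\begin{enumerate}
\item[(1)] For every ratio and every $0<\delta\le 1/4$,
\[
f_\delta(a,b)=\max\Bigl\{\lg\frac1x,\ \lg\lg\min\Bigl(N,\frac1\delta\Bigr)\Bigr\}+O(1),
\]
with an absolute constant. So for a fixed irrational ratio, the best failure probability attainable with $n$ cuts is $2^{-\Theta(2^n)}$ as $n\to\infty$.
\item[(2)] For every ratio, a single protocol always divides fairly and, for all large $n$, exceeds $\lg(1/x)+n$ cuts with probability at most $2^{-2^{n-O(\sqrt n)}}$. At most three of its cuts end up as boundaries between Alice's portion and Bob's.
\item[(3)] Three boundaries cannot be reduced to two. With two, every rational ratio takes exactly $\lceil\lg N\rceil$ cuts deterministically, and allowing failure probability $1/2$ saves at most one cut. For an irrational ratio, no fixed number of cuts guarantees any positive probability of success.
\end{enumerate}

The cut-near-halves procedure of Robertson and Webb \cite{RW} uses $\lceil\lg N\rceil$ cuts, and Cseh and Fleiner \cite{CF} showed that this order is right for the worst ratios. Lohr \cite{Lohr} found infinitely many ratios that need only $1+\lg\lg N$ cuts, and gave the lower bound $\lg(1+\lg N)$. His argument treats deterministic protocols that hand out a piece after every cut. Brandl and Mackenzie \cite{BM} proved a deterministic lower bound without that restriction, and concluded that no bounded protocol exists for an irrational ratio.

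The closest work is that of Shah \cite[Proposition 8]{Shah}, who showed that randomness escapes these lower bounds. His protocol handles any real ratio with $O(1+\lg(1/x))$ expected queries and at most six boundaries. It repeats an experiment that succeeds with constant probability, so stopping it early gives $f_\delta(a,b)=O(\lg(1/x)+\lg(1/\delta))$. Result (1) improves the dependence on $\delta$ exponentially and shows that only an additive constant is left to gain. It also tells us how far Lohr's bound can be beaten: the bound survives randomization, up to an additive constant, once $N$ is replaced by $\min(N,1/\delta)$.

\section{Definitions}
The cake is $[0,1]$, and each person values it by a nonatomic probability measure. All implied constants are absolute. We write $\{t\}$ for the fractional part of $t$.

\begin{definition}
A \emph{protocol} makes cuts one at a time. For each cut it names a number $q\in[0,1]$. It then either cuts at position $q$, or has one person cut at the leftmost point where the cake to the left is worth $q$ to them. Both people report their value of the cake to the left of the cut. At the end, the protocol assigns every piece to somebody or gives up. A \emph{randomized} protocol may also draw uniform real numbers, independently of the valuations.
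\end{definition}

The values of all pieces are known at all times, so cutting a given value off an existing piece is a special case. We do not require that a piece be handed out after each cut.

\begin{definition}
A division is \emph{fair} if Alice values her portion at $x$ or more and Bob values his at $1-x$ or more. A \emph{boundary} is a cut whose two sides have different owners.
\end{definition}

\begin{definition}
$f_\delta(a,b)$ is the least $n$ for which some randomized protocol always makes at most $n$ cuts and, for every pair of valuations, returns a fair division with probability at least $1-\delta$.
\end{definition}

Our own protocols use just one kind of cut, which amounts to two Robertson--Webb queries.

\begin{definition}
To \emph{probe} $t\in(0,1)$ is to have Alice cut at value $t$. Let $G(t)$ be Bob's report minus $t$, and put $G(0)=G(1)=0$. We name the cut by $t$, and the ends of the cake by $0$ and $1$, so that the length of an interval is its value to Alice. The \emph{excess} of $[s,t]$ is $G(t)-G(s)$, which is Bob's value minus Alice's. Excesses add over non-overlapping intervals.
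\end{definition}

The function $G$ is measurable, since $G(t)+t$ is monotone.

\begin{definition}
A \emph{candidate} is a union of at most two non-overlapping intervals, of total length $x$, with at most three endpoints in $(0,1)$. A \emph{stretch} is an interval whose length is a positive integer multiple of $x$. A \emph{lead} is a candidate or stretch whose excess is at most $0$.
\end{definition}

\begin{definition}
Let $\T=\mathbb R/x\mathbb Z$, and let $\theta\in\T$ be the class of $1$. For $u\in\T$, let $\rep u$ be its representative in $[0,x)$, and put
\[
g(u)=G(\rep u),\qquad h(u)=-G(1-\rep u),\qquad
\varepsilon=\max\{g(-2\theta),\,h(-4\theta)\}.
\]
Thus $g(u)$ and $h(u)$ are the excesses of the prefix and the suffix of length $\rep u$. A pair $(u,v)\in\T^2$ is a \emph{defect} if $|g(u+v)-g(u)-g(v)|\ge\varepsilon$.
\end{definition}

\section{Examination of Randomized Divisions}
\subsection{A Motivating Example}
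Take the ratio $(1,\sqrt2)$, so that $x\approx0.414$. Consider the two candidates
\[
[0,\,0.1]\cup[c,\,c']\qquad\text{and}\qquad[0,\,0.05]\cup[c',\,1],
\]
where $c=1-2x+0.15\approx0.322$ and $c'=1-x+0.05\approx0.636$. Their excesses add up to $G(0.1)+G(0.05)-G(c)$. So we can give one of them to Alice and satisfy Bob with the rest, unless
\[
G\bigl(0.1+0.05+(1-2x)\bigr)<G(0.1)+G(0.05).
\]
A valuation that resists us must therefore look subadditive, apart from a shift. Working from the other end of the cake, we will see that it must look superadditive as well. Dividing the cake then comes down to catching $g$ failing to be additive.

We could test random pairs, as in the linearity test of Blum, Luby and Rubinfeld \cite{BLR}. It is much better to test whether $g(r+md)\approx g(r)+mg(d)$ for a random $m\le M$, with $M$ huge. This takes a constant number of cuts, and we can arrange that it is passed with probability $O(M^{-1/3})$. If it is not passed, one of the $O(\lg M)$ additions that compute $r+md$ is to blame, and binary search finds such an addition in $\lg\lg M+O(1)$ cuts.

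\subsection{Foundation}
\begin{lemma}\label{lead}
Given a lead, $\lg(1/x)+O(1)$ probes produce a fair division with at most three boundaries, in which Alice gets at most two intervals.
\end{lemma}
\begin{proof}
If the lead is a candidate, cut it out and give it to Alice. Bob values it at $x$ or less, so the division is fair. If it is a stretch of length $kx$ with $k\ge2$, split it into stretches of lengths $\lfloor k/2\rfloor x$ and $\lceil k/2\rceil x$. One of them has excess at most $0$. After at most $\lceil\lg k\rceil$ splits we hold a candidate, and $k\le1/x$.
\end{proof}

\begin{lemma}\label{four}
For given $u,v\in\T$, each of the following can be tested with $O(1)$ probes. If it is false, $O(1)$ further probes find a lead.
\begin{align}
g(u+v+\theta)&<g(u)+g(v),\tag{A}\\
h(u+v+\theta)&<h(u)+h(v),\tag{B}\\
g(u)+h(\theta-u)&<0,\tag{C}\\
g(u)+h(-u)&\ge0.\tag{D}
\end{align}
\end{lemma}
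\begin{proof}
Each value of $g$ or $h$ takes at most one probe.

\step{Case A:} Put $\ell=\rep{u+v+\theta}$, $c=1-2x+\rep u+\rep v$ and $c'=1-x+\rep v$. Since $x\le1/2$, we have $\rep u+\rep v\le c<c'<1$. Hence
\[
[0,\rep u]\cup[c,c']\qquad\text{and}\qquad[0,\rep v]\cup[c',1]
\]
are candidates. Also $c\ge0$ and $c\equiv\ell\pmod x$, so $[\ell,c]$ is a stretch or a single point. In the second case we drop it. The excesses of these two or three sets add up to $g(u)+g(v)-G(\ell)$. If (A) is false, the sum is at most $0$, and one of the sets is a lead.

\step{Case B:} This is the mirror image of Case A.

\step{Case C:} The interval $[\rep u,\,1-\rep{\theta-u}]$ has length greater than $1-2x\ge0$ and congruent to $0$ modulo $x$. So it is a stretch, and its excess is $-g(u)-h(\theta-u)$.

\step{Case D:} For $u=0$ the inequality is true. Otherwise $[0,\rep u]\cup[1-\rep{-u},1]$ is a candidate with excess $g(u)+h(-u)$.
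\end{proof}

\begin{lemma}\label{defect}
Given a defect $(u,v)$, $O(1)$ probes find a lead.
\end{lemma}
\begin{proof}
Two instances of (A) would give
\[
g(u+v)<g(u)+g(v-\theta)<g(u)+g(v)+g(-2\theta).
\]
Two instances of (C), then two of (B), then one of (D) would give
\begin{align*}
g(u)+g(v)&<-h(\theta-u)-h(\theta-v)<-h(3\theta-u-v)\\
&<h(-4\theta)-h(-u-v)\le h(-4\theta)+g(u+v).
\end{align*}
Together these imply $|g(u+v)-g(u)-g(v)|<\varepsilon$. So one of the seven instances is false. Test them all and apply Lemma~\ref{four}.
\end{proof}

\begin{lemma}\label{start}
With $O(1)$ probes we can either find a lead, or establish that $\varepsilon>0$ and find an integer multiple $w$ of $\theta$ with $|g(w)|\ge2\varepsilon$.
\end{lemma}
\begin{proof}
Two probes determine $\varepsilon$. If $\varepsilon\le0$, then $(0,0)$ is a defect and Lemma~\ref{defect} applies. Otherwise we test three inequalities, and obtain a lead if any of them is false.

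\step{Case 1: $\varepsilon=h(-4\theta)$.} By (C), $g(5\theta)<-\varepsilon$. By (A), $g(11\theta)<-2\varepsilon$. Take $w=11\theta$. (Here two tests are enough.)

\step{Case 2: $\varepsilon=g(-2\theta)$.} By (C), $h(3\theta)<-\varepsilon$. By (B), $h(7\theta)<-2\varepsilon$. By (D), $g(-7\theta)>2\varepsilon$. Take $w=-7\theta$.
\end{proof}

For the rest of this subsection, assume $\varepsilon>0$ and fix such a $w$. For $u\in\T$ and an integer $m\ge1$, say that $u$ is \emph{$m$-accurate} if
\[
|g(mu)-mg(u)|\le(m-1)\varepsilon .
\]
Every $u$ is $1$-accurate. The next lemma is the standard binary search for a wrong step in a computation.

\begin{lemma}\label{chain}
Given $u$ and $m$ such that $u$ is not $m$-accurate, $\lg\lg m+O(1)$ probes find a defect.
\end{lemma}
\begin{proof}
The binary expansion of $m$ gives a sequence $1=m_0,m_1,\dots,m_k=m$ with $k\le2\lg m$, in which each $m_{i+1}$ is $m_i+e_i$ for some $e_i\in\{1,m_i\}$. After probing for $g(u)$, binary search with $\lceil\lg k\rceil$ probes finds an $i$ such that $u$ is $m_i$-accurate but not $m_{i+1}$-accurate. Then $u$ is also $e_i$-accurate, so
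\[
|g(m_{i+1}u)-g(m_iu)-g(e_iu)|>\bigl((m_{i+1}-1)-(m_i-1)-(e_i-1)\bigr)\varepsilon=\varepsilon .
\]
Thus $(m_iu,e_iu)$ is a defect.
\end{proof}

To find an inaccuracy we use an elementary estimate, for which we claim no novelty.

\begin{lemma}\label{mono}
Let $X_1,\dots,X_M$ be pairwise independent, identically distributed real random variables. The expected length of their longest strictly monotone subsequence is at most $8M^{2/3}$.
\end{lemma}
\begin{proof}
Let $F$ be their distribution function and let $\gamma=M^{-2/3}$. Call a pair $i<j$ \emph{close} if
\[
j-i\le M^{1/3},\qquad X_i<X_j,\qquad F(X_j)\le F(X_i)+\gamma .
\]
For each real $\xi$, the set $\{y>\xi:F(y)\le F(\xi)+\gamma\}$ has probability at most $\gamma$. By pairwise independence, the expected number of close pairs is at most $M\cdot M^{1/3}\gamma=M^{2/3}$.

Along a strictly increasing subsequence, at most $M^{2/3}$ steps raise the index by more than $M^{1/3}$, and at most $M^{2/3}$ steps raise $F$ by more than $\gamma$. Every other step is a close pair. So the longest such subsequence has expected length at most $1+3M^{2/3}\le4M^{2/3}$. The same bound holds for the variables $-X_i$.
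\end{proof}

\begin{lemma}\label{trial}
For each integer $M\ge1$ there is a random trial that uses $O(1)$ probes and succeeds with probability at least $1-16M^{-1/3}$. After a success, $\lg\lg(4M)+O(1)$ probes find a lead.
\end{lemma}
\begin{proof}
Put $W=4Mw$. Draw $r,s\in\T$ and $m\in\{1,\dots,M\}$ uniformly and independently. Let $d$ be whichever of $s$ and $s+W$ has the larger value of $|g|$, taking $s$ in a tie. Check that
\begin{enumerate}
\item[(i)] $w$ is $4M$-accurate and $(s,W)$ is not a defect;
\item[(ii)] $d$ is $m$-accurate and $(r,md)$ is not a defect.
\end{enumerate}
The trial succeeds if any of these four statements is false. In that case Lemmas \ref{chain} and \ref{defect} find a lead with the stated number of probes.

Suppose all four are true. By (i),
\[
|g(W)|\ge8M\varepsilon-(4M-1)\varepsilon=(4M+1)\varepsilon,
\]
and so $|g(s+W)-g(s)|>4M\varepsilon$. Hence $|g(d)|>2M\varepsilon$. Now (ii) gives
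\[
|g(r+md)-g(r)-mg(d)|<m\varepsilon<|g(d)|/2.\tag{$*$}
\]
Fix $r$ and $s$, which also fixes $d$. The values of $m$ that satisfy $(*)$ index a strictly monotone subsequence of $g(r+d),\dots,g(r+Md)$. Writing $L(r,d)$ for the length of the longest one, we see that the trial fails with probability at most
\[
\frac{\mathbb E\,L(r,s)+\mathbb E\,L(r,s+W)}{M}=\frac{2\,\mathbb E\,L(r,s)}{M}.
\]
The equality holds because $W$ is not random. Finally, $r+is$ is uniform and independent of $s$, and $(j-i)s$ is uniform for $j\ne i$. So the points $r+s,\dots,r+Ms$ are uniform and pairwise independent, and Lemma~\ref{mono} gives $\mathbb E\,L(r,s)\le8M^{2/3}$.
\end{proof}

\subsection{Bounds on $f_\delta(a,b)$}
Throughout, $0<\delta\le1/4$ and $\Lambda=\lg\lg\min(N,1/\delta)$.

\begin{theorem}\label{upper}
For every ratio there are protocols that never return an unfair division, give up with probability at most $\delta$, and use
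\begin{enumerate}
\item[(a)] at most $\lg(1/x)+\Lambda+O(1)$ cuts and at most three boundaries;
\item[(b)] at most $\max\{\lg(1/x),\Lambda\}+O(1)$ cuts and at most four boundaries.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lead}, it is enough to find a lead with $\Lambda+O(1)$ probes. Apply Lemma~\ref{start}, and suppose that it returns $w$.

\step{Case 1: $N>1/\delta$.} Run the trial of Lemma~\ref{trial} with $M=\lceil(16/\delta)^3\rceil$, and give up if it fails. This happens with probability at most $\delta$, and $\lg\lg(4M)=\Lambda+O(1)$.

\step{Case 2: $N\le1/\delta$.} Take $a,b$ to be coprime integers. Since $a=Nx$, we have $a\theta=0$ in $\T$, and so $aw=0$. Therefore $|g(aw)-ag(w)|\ge2a\varepsilon$, and $w$ is not $a$-accurate. Lemmas \ref{chain} and \ref{defect} find a lead with at most $\lg\lg N+O(1)$ probes.

\smallskip
(b) Put $k=\lfloor1/x\rfloor$. If $k=2$, use (a). Otherwise probe $\ell=1-(k-2)x$, which lies in $[2x,3x)$. If $G(\ell)\ge0$, then $[\ell,1]$ is a lead and Lemma~\ref{lead} finishes.

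If $G(\ell)<0$, Bob values $[0,\ell]$ at some $\beta<\ell$. Give him $[\ell,1]$. If $\beta=0$, give Alice the rest. Otherwise run (a) on $[0,\ell]$, with both valuations normalized and with Alice's share set to $x/\ell\in(1/3,1/2]$. In the rational case this share is $a/(N-(k-2)a)$, whose denominator is at most $N$. So the run takes at most $\Lambda+O(1)$ cuts. Unless it gives up, Alice gets at most two intervals, worth at least $x$ to her and at most $\beta x/\ell<x$ to Bob.
\end{proof}

\begin{corollary}\label{vegas}
For every ratio there is a protocol that stops almost surely and always returns a fair division with at most three boundaries. For all $n$ above an absolute constant, it makes more than $\lg(1/x)+n$ cuts with probability at most $2^{-2^{n-O(\sqrt n)}}$. In particular, it makes at most $\lg(1/x)+O(1)$ cuts in expectation.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{start}. If it returns $w$, run trials with $M_j=2^{2^{j^2}}$ for $j=1,2,\dots$ until one succeeds. Finish by Lemmas \ref{trial} and \ref{lead}. If one of the first $j$ trials succeeds, the total number of cuts is at most $\lg(1/x)+j^2+cj$, for an absolute constant $c$. The probability that none does is at most $16M_j^{-1/3}$. The largest $j$ with $j^2+cj\le n$ has $j^2=n-O(\sqrt n)$.
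\end{proof}

We turn to lower bounds. By Yao's averaging principle \cite{Yao}, it suffices to find a random valuation that defeats each deterministic protocol often enough. In these bounds Alice values the cake by length, and we describe Bob by his value $B(t)$ of $[0,t]$.

The plan is to build an adversary that has few possible lists of answers, so that a random valuation can guess the right list. Put $H_k=2^{2^k-1}$, so that $H_0=1$ and $H_{k+1}=2H_k^2$. This is the recurrence in Lohr's Theorem 2, and deterministic lower bounds for general protocols are due to \cite{BM}. What we need in addition is a count of the answers and a tolerance for small errors.

Fix $\tau>0$. A \emph{relation of order $m\ge1$} on points $t_1,\dots,t_i$ is a list of integers $c_0,\dots,c_i$ with
\[
|c_j|\le m\ \text{ for all }j,\qquad\Bigl|c_0+\sum_{j=1}^ic_jt_j-mx\Bigr|\le m\tau ,
\]
where $m$ is an integer. Call real numbers $y_1,\dots,y_i$ \emph{$k$-safe} for these points if $\sum_{j=1}^ic_jy_j>0$ for every relation of order at most $H_k$.

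\begin{lemma}\label{safe}
If $y_1,\dots,y_{i-1}$ are $(k+1)$-safe for $t_1,\dots,t_{i-1}$, then for every $t_i$ there is a $y_i$ that makes the extended list $k$-safe. It can be taken from a set of at most $2^{4i2^k}$ numbers that depends only on $k$ and $y_1,\dots,y_{i-1}$.
\end{lemma}
\begin{proof}
Consider the relations of order at most $H_k$ on $t_1,\dots,t_i$. Those with $c_i=0$ are already satisfied. Each of the others has a threshold $T=-c_i^{-1}\sum_{j=1}^{i-1}c_jy_j$. It requires $y_i>T$ if $c_i>0$, and $y_i<T$ if $c_i<0$.

Take a relation $c$ of order $m$ with $c_i>0$ and a relation $c'$ of order $m'$ with $c'_i<0$. Let their thresholds be $T$ and $T'$. Then $|c'_i|c+c_ic'$ does not involve $t_i$, and it is a relation of order $|c'_i|m+c_im'\le2H_k^2=H_{k+1}$. By assumption,
\[
0<\sum_{j=1}^{i-1}\bigl(|c'_i|c_j+c_ic'_j\bigr)y_j=c_i|c'_i|\,(T'-T).
\]
So every lower threshold is below every upper threshold. Let $y_i$ be the midpoint of the largest lower threshold and the smallest upper one. If only one kind occurs, go past the extreme threshold by $1$. If neither occurs, take $y_i=0$.

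A threshold is determined by $c_1,\dots,c_i$, so it has at most $R=(2H_k+1)^i$ possible values. Hence $y_i$ has at most $R^2+2R+1\le(4H_k)^{2i}\le2^{4i2^k}$ possible values.
\end{proof}

\begin{theorem}\label{lower}
Let $n\ge1$ and $N>2^{2^n-1}$. For every randomized protocol with at most $n$ cuts there are valuations, with densities in $[1/2,3/2]$, on which it fails with probability at least $2^{-2^{n+4}}$.
\end{theorem}
\begin{proof}
Choose $\tau\in(0,1)$ smaller than the distance from $x$ to every fraction of denominator at most $H_n$. Then the empty list has no relation of order at most $H_n$, so it is $n$-safe. Let $\mathcal Y$ consist of all lists $(y_1,\dots,y_n)$ in which each $y_i$ comes from the set of Lemma~\ref{safe} with $k=n-i$. Then
\[
\lg|\mathcal Y|\le\sum_{i=1}^n4i\,2^{n-i}\le8\cdot2^n .
\]
Let $K\ge1$ bound the absolute values of all their entries. Put $\rho=\tau/(2n)$ and $\rho_i=2^{-i}\rho$. Choose an integer $p>4/\rho_n$, and put $\eta=1/(4Kp)$.

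\step{The random valuation.} Choose $(y_1,\dots,y_n)\in\mathcal Y$ uniformly, and set $y_0=0$. Give each grid point $1/p,\dots,(p-1)/p$ an independent uniform index in $\{0,\dots,n\}$, and give $0$ and $1$ the index $0$. Let $\Gamma$ equal $y_l$ at each grid point of index $l$, and be linear between grid points. Bob's valuation is $B(t)=t+\eta\Gamma(t)$. Its density differs from $1$ by at most $2Kp\eta=1/2$.

\step{An imaginary run.} Fix a deterministic protocol. We answer its requests while keeping a family of disjoint closed intervals, called \emph{zones}, each with a root and an index. At first the zones are the points $0$ and $1$. Each is its own root and has index $0$.

Suppose the protocol names $q_i$ for its $i$th cut. If $q_i$ is at distance less than $\rho_i$ from a zone, extend that zone just enough to contain $q_i$. Otherwise $q_i$ forms a new zone, with the next unused index $l$ and with root $t_l=q_i$. In that case Lemma~\ref{safe} supplies a $y_l$ such that $y_1,\dots,y_l$ are $(n-l)$-safe for $t_1,\dots,t_l$.

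Now let $l$ be the index of the zone containing $q_i$, and answer as though $B(t)=t+\eta y_l$ near $q_i$. So the cut falls at $q_i-\eta y_l$ if Bob makes it, and at $q_i$ otherwise. Either way it is within $1/(4p)$ of $q_i$.

By induction, distinct zones are at distance at least $\rho_i$ after $i$ cuts, because $\rho_{i-1}-\rho_i=\rho_i$. In particular they are always more than $4/p$ apart. Each zone has length less than $\rho$.

\step{The run really happens.} Let $E$ be the event that the random list begins with the numbers $y_l$ chosen in the imaginary run, and that, for each $i$, every grid point within $2/p$ of $q_i$ has the index of the zone of $q_i$. Since the zones are more than $4/p$ apart, these demands agree with one another and with the indices of $0$ and $1$. They concern at most $5n$ grid points. As $5n\lg(n+1)\le8\cdot2^n$,
\[
\Pr[E]\ge|\mathcal Y|^{-1}(n+1)^{-5n}\ge2^{-2^{n+4}} .
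\]
On $E$, the function $\Gamma$ has the intended constant value within $1/p$ of each $q_i$, so the real run is the imaginary one. (Applied to the first $i$ cuts, this also shows that the imaginary answers come from a legal valuation. So the protocol's next move is always defined.)

\step{The run fails.} Suppose it ends in a fair division, and let $\lambda$ be the length of Alice's portion $S$. Give the left endpoints of the maximal intervals of $S$ the sign $-1$, and the right endpoints the sign $+1$. Each endpoint is $0$, $1$ or a cut, so it lies within $1/(4p)$ of exactly one zone. The signs alternate, and the endpoints near any one zone are consecutive. Hence their signs add up to $-1$, $0$ or $1$. Call this sum $c_l$ for the zone of index $l\ge1$, and $c_0$ for the zone with root $1$. Moving each of the at most $n$ interior endpoints to its root gives
\[
\Bigl|\lambda-c_0-\sum_{l\ge1}c_lt_l\Bigr|\le n(\rho+1/p).
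\]
Bob values $S$ at $\lambda+\eta\sum_{l\ge1}c_ly_l$. Fairness says that this is at most $x$ and that $\lambda\ge x$. It follows that $\sum_{l\ge1}c_ly_l\le0$ and $0\le\lambda-x\le n\eta K\le n/p$. Therefore
\[
\Bigl|c_0+\sum_{l\ge1}c_lt_l-x\Bigr|\le n(\rho+2/p)\le2n\rho=\tau .
\]
So $c$ is a relation of order $1$ with $\sum_{l\ge1}c_ly_l\le0$, which contradicts safety.

Every deterministic protocol thus fails with probability at least $2^{-2^{n+4}}$ on the random valuation. Averaging over the protocol's random choices proves the theorem.
\end{proof}

The remaining lower bounds come from a valuation that reveals only one bit per cut.

\begin{theorem}\label{saw}
Suppose that a randomized protocol makes at most $n$ cuts and, for every pair of valuations, returns a fair division with probability at least $P$. Then
\begin{enumerate}
\item[(a)] $P\le2^nx$;
\item[(b)] if its divisions have at most two boundaries, $P\le2^n/N$. For an irrational ratio this means $P=0$.
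\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer $j\ge1$ and a small $\kappa>0$, and put $\eta=\kappa/(2j)$. Let $\sigma$ be the continuous function of period $1$ that has $\sigma(u)=u$ on $[0,1-\kappa]$ and is linear on $[1-\kappa,1]$. Draw $z$ uniformly from $[0,1)$, and give Bob the valuation
\[
B(t)=t+\eta\bigl(\sigma(jt+z)-\sigma(z)\bigr).
\]
Its density lies in $[1/2,3/2]$, and $|B(t)-t|\le\eta$.

Fix a deterministic protocol. Call a run \emph{regular} as long as $jq+z$ is more than $2\kappa$ from every integer, both for $q=0$ and for every $q$ named so far. In a regular run, for $|t-q|\le\eta$ we have
\[
B(t)=t+\eta\bigl(\{jq\}-e+j(t-q)\bigr),\qquad\text{where } e=\lfloor\{jq\}+z\rfloor\in\{0,1\}.
\]
The cut falls within $\eta$ of $q$, so the cut and the reports are determined by the request and the bit $e$. There are therefore at most $2^i$ regular histories of $i$ cuts. Each of them names at most one next number, and each number rules out a set of $z$ of measure $4\kappa$. Counting $q=0$ as well, the run is irregular with probability at most $4\kappa2^n$.

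The regular runs end with at most $2^n$ different portions for Alice. We bound the probability over $z$ that one fixed portion $S$, of length $\lambda\ge x$, is fair.

\step{Case (a):} Take $j=1$, and view the cake as a circle. Bob's density is $1+\eta$ outside one arc of length $\kappa$, whose position is uniform. He values every set at no less than its length minus $\eta$. So if $S$ is fair, then $\lambda\le x+\eta$ and $S$ meets the arc. As $S$ has at most $n+1$ intervals, the probability is at most $x+(n+2)\kappa$. Averaging gives $P\le2^n(x+(n+6)\kappa)$. Let $\kappa\to0$.

\step{Case (b):} Take any $j$ with $\gamma=\{jx\}>0$. Now $S$ is an arc of the circle, starting at some point $s$, and Bob values it at
\[
\lambda+\eta\bigl(\sigma(js+j\lambda+z)-\sigma(js+z)\bigr).
\]
If $S$ is fair then $\lambda\le x+\eta$, so $j\lambda$ is congruent modulo $1$ to a number in $[\gamma,\gamma+\kappa]$. If also $\{js+z\}\le1-\gamma-2\kappa$, then Bob's value exceeds $\lambda$, which is impossible. So $S$ is fair with probability at most $\gamma+2\kappa$. Averaging and letting $\kappa\to0$ gives $P\le2^n\gamma$. For rational $x$ we can choose $j$ so that $\gamma=1/N$. For irrational $x$ we can make $\gamma$ arbitrarily small.
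\end{proof}

\begin{corollary}
For all real $0<a\le b$ and all $0<\delta\le1/4$,
\[
f_\delta(a,b)=\max\Bigl\{\lg\frac{a+b}{a},\ \lg\lg\min\Bigl(N,\frac1\delta\Bigr)\Bigr\}+O(1).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{upper}(b). Let $n=f_\delta(a,b)$, which is at least $1$. Theorem~\ref{saw}(a) gives $n\ge\lg(1/x)-1$. By Theorem~\ref{lower}, either $N\le2^{2^n-1}$ or $\delta\ge2^{-2^{n+4}}$. In both cases $n\ge\Lambda-4$.
\end{proof}

\begin{corollary}
Allow only divisions with at most two boundaries. For coprime positive integers $a,b$, the best deterministic protocol makes exactly $\lceil\lg(a+b)\rceil$ cuts in the worst case, and a protocol that may fail with probability $1/2$ needs at least $\lceil\lg(a+b)\rceil-1$. For an irrational ratio, no always-fair protocol has an expected number of cuts that is bounded over all valuations.
\end{corollary}
\begin{proof}
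The lower bounds follow from Theorem~\ref{saw}(b), using Markov's inequality for the last one. For the upper bound we apply binary search to the rotation argument of Brams, Jones and Klamler \cite{BJK}. Keep indices $i<k$ with $G(\{kx\})\le G(\{ix\})$, starting from $0$ and $N$. Probe $\{lx\}$ for $l=\lfloor(i+k)/2\rfloor$. One of the pairs $(i,l)$ and $(l,k)$ again satisfies the inequality. After at most $\lceil\lg N\rceil$ probes we have $k=i+1$. The arc from $\{ix\}$ to $\{kx\}$, wrapping around if necessary, has length $x$ and excess at most $0$. Give it to Alice.
\end{proof}

\end{document}
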